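# Additional Predictors Give the Optimal Complexity $\varepsilon^{-3/2}$ for Smooth Star-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many evaluations of a mapping $F$ are needed to solve a variational inequality to residual $\varepsilon$, when $F$ is star-monotone on the whole space and both $F$ and its Jacobian are Lipschitz continuous. Without constraints, star-monotonicity is the Minty condition. We give a prediction-correction method that uses $O(L\sqrt H D^2\varepsilon^{-3/2})$ evaluations and projections for small $\varepsilon$, in any dimension. Here $L$ and $H$ are the two Lipschitz constants and $D$ bounds the initial distance to the solution. This improves the $\varepsilon^{-2}$ bound of extra-gradient methods. We prove a matching lower bound for all randomized algorithms in high dimension. For deterministic algorithms, the exponent $3/2$ remains optimal when derivatives of every order are bounded. The upper bound also holds for mappings that are pseudomonotone on the whole space.

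**Keywords:** prediction-correction method, Minty condition, star-monotone, oracle complexity, variational inequality

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$. The variational inequality problem asks for $x^*\in\Omega$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$

The extra-gradient method of Korpelevich [10] computes a predictor $\bar x=P_\Omega[x^k-\beta F(x^k)]$ and then moves from $x^k$ along $-F(\bar x)$. He, Yuan and Zhang [9] studied the two corrections
$$x^{k+1}=P_\Omega[x^k-\gamma\alpha_kg]\qquad\text{and}\qquad x^{k+1}=P_\Omega[x^k-\gamma\alpha_k\beta F(\bar x)],$$
where $g=x^k-\bar x-\beta(F(x^k)-F(\bar x))$ and $\alpha_k=\langle g,x^k-\bar x\rangle/\|g\|^2$. Bnouhachem et al. [2] added a second predictor. Buranakorn, Farajzadeh and Plubtieng [3] combined two predictors with both corrections for pseudomonotone mappings, and reported large numerical gains. Their analysis uses pseudomonotonicity only through the Minty condition
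$$\langle F(x),x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.2}$$
This raises a question: can additional predictors improve the order of complexity when monotonicity holds only relative to a solution?

Under (1.2), extra-gradient methods reach residual $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations of a Lipschitz mapping [8]. Anchored methods need only $O(\varepsilon^{-1})$ [4, 11, 15], but they require monotonicity or comonotonicity between arbitrary pairs of points. Lin and Jordan [12] obtain $O(\varepsilon^{-1})$ iterations under (1.2) when the Jacobian is Lipschitz. Each of their iterations uses the full Jacobian and solves an auxiliary variational inequality. Anagnostides et al. [1] obtain a logarithmic dependence on $\varepsilon$ at a cost polynomial in $n$. We know of no published dimension-free bound below $\varepsilon^{-2}$ evaluations for the Minty class, even for very smooth unconstrained problems.

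Suppose that $F$ is $L$-Lipschitz, its Jacobian is $H$-Lipschitz, and $\|x^0-x^*\|\le D$. Put
$$\rho=\min\Big\{D,\ \max\Big\{\sqrt{\varepsilon/H},\ \varepsilon/L\Big\}\Big\},\qquad \mathcal N=\frac{LD^2}{\varepsilon\rho}.\tag{1.3}$$
For $\varepsilon\le\min\{HD^2,L^2/H\}$ this is $\mathcal N=L\sqrt HD^2\varepsilon^{-3/2}$. We prove the following for $\varepsilon$ at most a small constant times $LD$.

1. If $F$ is star-monotone or pseudomonotone on $\mathbb R^n$, then $O(\mathcal N)$ evaluations and projections suffice, for every $\Omega$ and with either kind of correction (Theorem 3.6).
2. For star-monotone mappings in high dimension, every randomized algorithm needs a constant multiple of $\mathcal N$ evaluations, even when $\Omega=\mathbb R^n$ (Theorem 4.2).
3. Bounds on all higher derivatives do not lower the exponent $3/2$ for deterministic algorithms (Theorem 4.4).
4. If only (1.2) is assumed and $\Omega$ is accessed through projections, deterministic algorithms need order $\varepsilon^{-2}$ calls in high dimension, even for affine mappings (Theorem 4.5). Thus constrained problems require more than (1.2).

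We do not claim optimality for the pseudomonotone class.

Our predictors are the steps of the fast extra-gradient method of Lee and Kim [11], in the composite form of Cai, Oikonomou and Zheng [4]. We use their potential function, which builds on that of Yoon and Ryu [15]. Correcting by a hyperplane through an approximate proximal point is due to Solodov and Svaiter [14].

The plan of running an accelerated method until its hypothesis visibly fails comes from the work of Carmon et al. [5] on nonconvex minimization; see [6, 16] for lower bounds in that setting. There, negative curvature is used to decrease the objective. Problem (1.1) has no objective. We show instead that a failure of monotonicity gives two distant predictors whose *averaged* inequality separates $x^k$ from $x^*$ by a wide margin. Averages of such inequalities also occur as certificates in [1].

## 2 Preliminaries

All norms are Euclidean or the corresponding operator norms.

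**Definition 2.1.** Let $x^*$ solve (1.1). The mapping $F$ is called

(i) *star-monotone at $x^*$* if $\langle F(x)-F(x^*),x-x^*\rangle\ge0$ for all $x\in\mathbb R^n$;

(ii) *pseudomonotone on $\mathbb R^n$* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

Each property implies (1.2). If $\Omega=\mathbb R^n$, then (i) is exactly (1.2), so it follows from (ii).

**Example 2.2.** The mapping $F(x)=((1+\sin x_2)\tanh x_1,\,0)$ on $\Omega=\mathbb R^2$ has bounded derivatives and is star-monotone at $0$. The points $y=(2,-\pi/2)$ and $x=(1,0)$ show that it is not pseudomonotone.

Our smoothness assumption is that, for some $L,H>0$,
$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\|F'(x)-F'(y)\|\le H\|x-y\|,\qquad\forall x,y\in\mathbb R^n.\tag{2.1}$$

For $y\in\Omega$ define the normal cone and the residual by
$$N_\Omega(y)=\{\nu:\langle\nu,z-y\rangle\le0\ \ \forall z\in\Omega\},\qquad \operatorname{res}(y)=\min_{\nu\in N_\Omega(y)}\|F(y)+\nu\|.$$
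We use the following standard properties of the projection.

**Lemma 2.3.** The projection $P_\Omega$ is nonexpansive. For $y\in\Omega$, we have $y=P_\Omega[z]$ if and only if $z-y\in N_\Omega(y)$. Moreover,
$$\|P_\Omega[z]-x\|^2\le\|z-x\|^2-\|z-P_\Omega[z]\|^2,\qquad\forall z\in\mathbb R^n,\ x\in\Omega.$$

In particular, the natural residual $e(y,1)=y-P_\Omega[y-F(y)]$ used in [3, 9] satisfies $\|e(y,1)\|\le\operatorname{res}(y)$.

**Lemma 2.4.** Let $F$ be pseudomonotone on $\mathbb R^n$ and satisfy (2.1). Then for every $y$ and every unit vector $s$,
$$\langle F'(y)s,s\rangle\ge-\sqrt{2H|\langle F(y),s\rangle|}.$$

*Proof.* Let $p(\tau)=\langle F(y+\tau s),s\rangle$ and suppose $p'(0)=-\eta<0$. By (2.1),
$$p(-\eta/H)\ge p(0)+\frac{\eta^2}{2H},\qquad p(\eta/H)\le p(0)-\frac{\eta^2}{2H}.$$
Pseudomonotonicity excludes $p(-\eta/H)>0>p(\eta/H)$. Hence $\eta^2\le2H|p(0)|$. ∎

## 3 Main Results

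Each iteration computes at most $m$ projected predictors and makes one correction from $x^k$. Throughout this section, (2.1) holds and the positive integer $m$ satisfies
$$m=1\qquad\text{or}\qquad m\le\frac{L}{500\sqrt{H\varepsilon}}.\tag{3.1}$$

**Algorithm 3.1.**

**Step 1:** Choose $x^0\in\Omega$, $\varepsilon>0$ and $\gamma\in(0,2)$. Put $\beta=1/(2L)$, $r=m\beta\varepsilon$ and $k=0$.

**Step 2 (prediction):** Put $y_0=x^k$ and $g_0=0$. For $j=0,1,\dots$ compute
$$u_j=\frac{x^k+jy_j}{j+1},\qquad\bar y_j=u_j-\frac j{j+1}g_j,\qquad y_{j+1}=P_\Omega[u_j-\beta F(\bar y_j)],$$
$$g_{j+1}=u_j-y_{j+1}-\beta\big(F(\bar y_j)-F(y_{j+1})\big).$$
If $\|g_{j+1}\|\le\beta\varepsilon$, stop and return $y_{j+1}$. Otherwise, if $(j+1)\|g_{j+1}\|\ge r$, put $\ell=j+1$ and go to Step 3.

**Step 3 (choice of a hyperplane):**

(1) If
$$\langle g_\ell,x^k-y_\ell\rangle\ge\tfrac r4\|g_\ell\|,\tag{3.2}$$
put $y=y_\ell$, $f=\beta F(y)$, $d=g_\ell$ and $\psi=0$.

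(2) Otherwise, among the indices $1\le j<\ell$ with $y_{j+1}\ne y_j$, choose one that minimizes
$$\frac{\langle F(y_{j+1})-F(y_j),y_{j+1}-y_j\rangle}{\|y_{j+1}-y_j\|^2}.$$
Put $s=(y_{j+1}-y_j)/\|y_{j+1}-y_j\|$, $y=y_{\ell-1}$, $t=30r$, $y^\pm=y\pm ts$, and
$$f=\tfrac\beta2\big(F(y^+)+F(y^-)\big),\qquad d=g_{\ell-1}+f-\beta F(y),\qquad\psi=-\tfrac{\beta t}2\langle F(y^+)-F(y^-),s\rangle.$$

**Step 4 (correction):** Put $\varphi=\psi+\langle d,x^k-y\rangle$ and $\alpha_k=\varphi/\|d\|^2$. Take as $x^{k+1}$ either of
$$x^{k+1}_{FB}=P_\Omega[x^k-\gamma\alpha_kd],\qquad x^{k+1}_{EG}=P_\Omega[x^k-\gamma\alpha_kf].$$
Increase $k$ by one and go to Step 2.

By Lemma 2.3,
$$\nu_j:=g_j/\beta-F(y_j)\in N_\Omega(y_j),\qquad j\ge1.\tag{3.3}$$
Therefore a returned point has residual at most $\varepsilon$. Since $r=m\beta\varepsilon$, Step 2 ends after at most $m$ predictors. For $m=1$, Lemma 3.3 shows that (3.2) always holds, and the algorithm reduces to the two methods of [9] with constant $\beta$.

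We first treat both corrections by the argument of [9].

**Lemma 3.2.** Suppose that $x^*\in\Omega$, $\langle f,y-x^*\rangle\ge\psi$ and $\varphi>0$. Then $d\ne0$, and both corrections satisfy
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma(2-\gamma)\frac{\varphi^2}{\|d\|^2}.$$

*Proof.* In both cases of Step 3, (3.3) gives $d-f\in N_\Omega(y)$. Hence $\langle d,x^k-x^*\rangle\ge\varphi$, and $d\neq0$. With $a=\gamma\alpha_k$,
$$\|x^{k+1}_{FB}-x^*\|^2\le\|x^k-x^*\|^2-2a\varphi+a^2\|d\|^2.\tag{3.4}$$
For $z=x^{k+1}_{EG}$, Lemma 2.3 gives
$$\|z-x^*\|^2\le\|x^k-x^*\|^2-\|x^k-z\|^2-2a\langle f,z-x^*\rangle.$$
Since $z\in\Omega$,
$$\langle f,z-x^*\rangle\ge\psi+\langle d,z-y\rangle=\varphi-\langle d,x^k-z\rangle.$$
Completing the square shows that $z$ also obeys the bound (3.4). Substituting the value of $a$ finishes the proof. ∎

The next lemma uses no monotonicity of $F$. Write $\Delta_j=y_{j+1}-y_j$.

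**Lemma 3.3.** Suppose that Step 3 is reached. Then, for $1\le j<\ell$,
$$\|g_j\|\le\frac rj,\qquad\|x^k-y_j\|\le3r,\qquad\|\Delta_j\|\le\frac{7r}{j+1}.\tag{3.5}$$
If (3.2) fails, then $\ell\ge2$ and
$$\sum_{j=1}^{\ell-1}j(j+1)\langle g_{j+1}-g_j,\Delta_j\rangle<-\frac{r^2}4.\tag{3.6}$$

*Proof.* Put $b_j=x^k-y_j$, $G_j=jg_j$ and $Z_j=(j+1)(u_j-y_{j+1})$. The formulas of Step 2 give
$$(j+1)b_{j+1}=jb_j+Z_j,\qquad(j+1)\Delta_j=b_j-Z_j,\qquad j\Delta_j=b_{j+1}-Z_j.\tag{3.7}$$
They also give
$$Z_j-G_j=(j+1)(\bar y_j-y_{j+1}),\qquad Z_j-G_{j+1}=(j+1)\beta\big(F(\bar y_j)-F(y_{j+1})\big).$$
Since $\beta L=1/2$, it follows that
$$\|Z_j-G_{j+1}\|\le\tfrac12\|Z_j-G_j\|.\tag{3.8}$$

By the definition of $\ell$, we have $\|G_j\|<r$ for $j<\ell$. By (3.8), $\|Z_j\|\le2\|G_{j+1}\|+\|G_j\|\le3r$ for $j\le\ell-2$. By (3.7), $b_j$ is the mean of $Z_0,\dots,Z_{j-1}$. This proves the first two bounds in (3.5).

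For the third bound, note that $y_j=P_\Omega[y_j+g_j-\beta F(y_j)]$ by (3.3). Therefore
$$\begin{aligned}\|\Delta_j\|&\le\|u_j-y_j\|+\|g_j\|+\tfrac12\|\bar y_j-y_j\|\\&=\frac{\|b_j\|}{j+1}+\|g_j\|+\frac{\|b_j-G_j\|}{2(j+1)}\le\frac{7r}{j+1}.\end{aligned}$$

Now let $V_j=\langle G_j,b_j\rangle-\frac12\|G_j\|^2$, so that $V_0=0$. By (3.7) and (3.8),
$$\begin{aligned}j(j+1)\langle g_{j+1}-g_j,\Delta_j\rangle&=\langle G_{j+1},b_{j+1}-Z_j\rangle-\langle G_j,b_j-Z_j\rangle\\&=V_{j+1}-V_j-\tfrac12\|Z_j-G_j\|^2+\tfrac12\|Z_j-G_{j+1}\|^2\\&\le V_{j+1}-V_j.\end{aligned}$$
Hence the sum in (3.6) is at most $V_\ell$. If (3.2) fails, then $\|G_\ell\|\ge r$ gives
$$V_\ell<\tfrac r4\|G_\ell\|-\tfrac12\|G_\ell\|^2\le-\tfrac{r^2}4.$$
This proves (3.6). The sum is then nonempty, so $\ell\ge2$. ∎

When $\ell\ge2$ we have $m\ge2$, and (3.1) gives
$$\beta Hr\le10^{-6}/m.\tag{3.9}$$

The following lemma is the main step. The linear terms of $F(y^+)$ and $F(y^-)$ cancel in $d$, but they add up in $\psi$.

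**Lemma 3.4.** Let $F$ be star-monotone at a solution $x^*$. Then Step 3 is well defined, and in both of its cases
$$\langle f,y-x^*\rangle\ge\psi,\qquad\varphi\ge\tfrac r4\|d\|>0.\tag{3.10}$$

*Proof.* In case (1), this follows from (1.2) and (3.2).

Suppose that (3.2) fails, and put $q=\ell-1$. By (3.3), $\langle\nu_{j+1}-\nu_j,\Delta_j\rangle\ge0$. Thus (3.6) implies
$$\sum_{j=1}^qj(j+1)\,\beta\langle F(y_{j+1})-F(y_j),\Delta_j\rangle<-\frac{r^2}4.$$
So some $\Delta_j$ is nonzero. Since $j(j+1)\|\Delta_j\|^2\le49r^2$, the index selected in Step 3 satisfies
$$\beta\int_0^1\langle F'(y_j+\tau\Delta_j)s,s\rangle\,d\tau<-\frac1{196q}.$$
By (3.5), the segment $[y_j,y_{j+1}]$ lies within distance $10r$ of $y=y_q$. Hence
$$\beta\langle F'(y)s,s\rangle\le-\frac1{196q}+10\beta Hr.$$
Using (2.1), (3.9) and $t=30r$, we obtain
$$\psi=-\frac{\beta t}2\int_{-t}^t\langle F'(y+\tau s)s,s\rangle\,d\tau\ge900r^2\Big(\frac1{196q}-25\beta Hr\Big)\ge\frac{4.5\,r^2}q.$$
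On the other hand, $\|F(y^+)+F(y^-)-2F(y)\|\le Ht^2$, so
$$\|d\|\le\frac rq+450\beta Hr^2\le\frac{1.001\,r}q.$$
Thus $\psi>4r\|d\|$. Since $\|x^k-y\|\le3r$, we get $\varphi>r\|d\|$.

Finally, average the inequalities $\beta\langle F(y^\pm)-F(x^*),y^\pm-x^*\rangle\ge0$. The result is
$$\langle f,y-x^*\rangle-\psi\ge\beta\langle F(x^*),y-x^*\rangle.$$
The right side is nonnegative because $y\in\Omega$. Lemma 3.2 now gives $d\ne0$, and (3.10) follows. ∎

For pseudomonotone mappings, the second case of Step 3 never occurs.

**Lemma 3.5.** Let $F$ be pseudomonotone on $\mathbb R^n$ and let $x^*$ solve (1.1). Whenever Step 3 is reached, (3.2) and (3.10) hold.

*Proof.* By (1.2), it suffices to prove (3.2). By Lemma 3.3, we may assume $\ell\ge2$.

Fix $1\le j<\ell$ with $\delta=\|\Delta_j\|>0$. Put $s=\Delta_j/\delta$ and $a=\langle\nu_{j+1}-\nu_j,s\rangle$. Since $\langle\nu_{j+1},s\rangle\ge0\ge\langle\nu_j,s\rangle$, we have $a\ge0$ and
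$$|\langle F(y_j),s\rangle|\le\|g_j\|/\beta+a.$$
Lemma 2.4 and the inequality $\delta\sqrt{2Ha}\le a+H\delta^2/2$ give
$$\begin{aligned}\langle F(y_{j+1})-F(y_j),s\rangle&\ge-\delta\sqrt{2H(\|g_j\|/\beta+a)}-\tfrac12H\delta^2\\&\ge-\delta\sqrt{2H\|g_j\|/\beta}-a-H\delta^2.\end{aligned}$$
Consequently,
$$\langle g_{j+1}-g_j,\Delta_j\rangle\ge-\delta^2\big(\sqrt{2\beta H\|g_j\|}+\beta H\delta\big).$$
By (3.5) and (3.9), the sum in (3.6) is at least
$$-49r^2\sum_{j=1}^{m}\Big(\sqrt{2\beta Hr/j}+3.5\beta Hr\Big)\ge-49r^2\big(2\sqrt2\cdot10^{-3}+3.5\cdot10^{-6}\big)>-\frac{r^2}4.$$
So (3.6) is false, and (3.2) holds. ∎

**Theorem 3.6.** Assume (2.1) and (3.1). Let $x^*$ solve (1.1), with $\|x^0-x^*\|\le D$. Suppose that $F$ is star-monotone at $x^*$ or pseudomonotone on $\mathbb R^n$. Then, with either correction, every completed iteration of Algorithm 3.1 satisfies
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma(2-\gamma)\frac{m^2\varepsilon^2}{64L^2}.\tag{3.11}$$
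The algorithm returns $y\in\Omega$ with $\operatorname{res}(y)\le\varepsilon$ after at most
$$(2m+2)\Big(1+\frac{64L^2D^2}{\gamma(2-\gamma)m^2\varepsilon^2}\Big)\tag{3.12}$$
evaluations of $F$, and at most half as many projections.

In particular, let $\varepsilon\le LD$, $\gamma=1$ and $m=\max\{1,\lfloor L\rho/(500\varepsilon)\rfloor\}$. Then (3.1) holds and (3.12) is at most $C\mathcal N$, where $C$ is an absolute constant.

*Proof.* Lemmas 3.2, 3.4 and 3.5 give (3.11). Summing (3.11) bounds the number of completed iterations, and at most one further iteration is started. Each iteration uses at most $2m+2$ evaluations and $m+1$ projections. This gives (3.12).

For the last statement, note that $\varepsilon/L\le\rho\le D$. If $m\ge2$, then $\rho>\varepsilon/L$, so $\rho\le\sqrt{\varepsilon/H}$ and (3.1) holds. In all cases $m$ is within an absolute factor of $L\rho/\varepsilon$. Hence (3.12) is $O(L\rho/\varepsilon+LD^2/(\varepsilon\rho))=O(\mathcal N)$. ∎

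**Remark 3.7.** By (3.11), $m$ predictors multiply the guaranteed progress of a correction by $m^2$, at $O(m)$ times the cost. If $D$ is unknown, one can take the largest $m$ allowed by (3.1). This adds at most $O(L/\sqrt{H\varepsilon})$ to the bound $O(\mathcal N)$.

## 4 Worst-case examples

We test the bound of Theorem 3.6 on three families of examples. An algorithm starts at $x^0=0$, knows all the stated parameters, and may choose its queries by any measurable rule. Its output is counted as one more query.

The examples are chains in the sense of Carmon et al. [6, 7]. The linear part of the first two is a bilinear chain of the kind used by Ouyang and Xu [13]. We join such chains by nonlinear gates that preserve the Minty condition.

### Example 1: randomized algorithms

The first lemma says that a vector can be followed through random rotations at only one rotation per round.

**Lemma 4.1.** Fix integers $t_0\ge0$ and $M\ge1$. Let $O_1,\dots,O_M$ be uniformly distributed orthogonal $p\times p$ matrices and let $v_0$ be a uniformly distributed unit vector, all independent. Put $v_j=O_jv_{j-1}$.

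A player, who may use independent random data, plays at most $t_0+M-1$ rounds. In each round it chooses vectors $a_j,c_j$ and receives $O_ja_j$ and $O_j^Tc_j$ for all $j$. It is told $v_0$ after round $t_0$ (at the start if $t_0=0$). Finally it names a unit vector $v$. Then
$$\mathbb E\langle v,v_M\rangle^2=O(1/p),$$
with a constant that depends only on $t_0$ and $M$.

*Proof.* We may assume that the player is deterministic and plays all rounds, and that $p\ge4(t_0+M)$. In each round, reveal the products $O_ja_j$ first and the products $O_j^Tc_j$ second.

At any moment, let $W_j$ be the span of the vectors $a_j$ and $O_j^Tc_j$ from the products revealed so far. Then $\dim W_j\le p/2$, and $O_j$ is known on $W_j$. Given the revealed information, the restrictions $O_j:W_j^\perp\to(O_jW_j)^\perp$ are independent uniformly distributed isometries. This follows by induction, since fixing the image or preimage of one vector leaves a uniform isometry uniform on the orthogonal complement.

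Put $\mu_j=\mathbb E\|P_{W_j}v_{j-1}\|^2$. After $v_0$ is told, every unit vector $v$ determined by the revealed information satisfies
$$\mathbb E\langle v,v_j\rangle^2\le\mu_j+2/p,\qquad 1\le j\le M.\tag{4.1}$$
To see this, condition also on $O_1,\dots,O_{j-1}$. Then $v_j$ is the sum of the fixed vector $O_jP_{W_j}v_{j-1}$ and a vector uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $p/2$.

Consider a round after $t_0$. Revealing $O_ja_j$ adds at most one unit direction to $W_j$, and this direction is determined by earlier information. For $j\ge2$, (4.1) shows that $\mu_j$ increases by at most $\mu_{j-1}+2/p$.

Revealing $O_j^Tc_j$ adds at most the direction $O_j^T\hat c$, where $\hat c$ is the normalized component of $c_j$ orthogonal to $O_jW_j$. Since $\langle O_j^T\hat c,v_{j-1}\rangle=\langle\hat c,v_j\rangle$, this increases $\mu_j$ by at most its current value plus $2/p$.

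Writing $\mu_j(t)$ for the value after round $t$, we conclude that
$$\mu_j(t+1)\le2\mu_j(t)+2\mu_{j-1}(t)+6/p,\qquad j\ge2,\ t\ge t_0.$$
Before $v_0$ is told, $v_{j-1}$ is uniform given all the matrices and answers. Hence $\mu_j(t_0)\le2t_0/p$ for every $j$. By induction, $\mu_j(t_0+i)=O(1/p)$ for $j>i$. Take $i=M-1$ and apply (4.1) with $j=M$. ∎

**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. For all $L,H,D>0$ and $0<\varepsilon\le cLD$, there is a dimension $n$ such that every randomized algorithm making fewer than $c\mathcal N$ calls fails on some $F:\mathbb R^n\to\mathbb R^n$, in this sense:

(i) $F$ satisfies (2.1) and is star-monotone at a zero $x^*$ with $\|x^*\|\le D$;

(ii) with probability at least $1/2$, the output $y$ has $\|F(y)\|>\varepsilon$.

This holds even if each call may return any one of $F(x)$, $F'(x)v$ and $F'(x)^Tv$, for chosen $x$ and $v$.

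*Proof.* **Construction.** Fix positive integers $K,M,p$. There are $K$ blocks. Block $i$ has variables $z_i=(z_{i,0},\dots,z_{i,M})$ and $\lambda_i=(\lambda_{i,1},\dots,\lambda_{i,M})$, with all entries in $\mathbb R^p$. It has its own independent data $O_{i,j}$ and $v_{i,j}$, as in Lemma 4.1.

Let $\omega_0=\omega_M=1$ and $\omega_j=\sqrt M$ for $0<j<M$. Define
$$(B_iz_i)_j=\sqrt M\big(\omega_jz_{i,j}-\omega_{j-1}O_{i,j}z_{i,j-1}\big),\qquad1\le j\le M.\tag{4.2}$$
Then $\|B_i\|\le2M$. Telescoping and the Cauchy–Schwarz inequality give
$$\|z_{i,M}-O_{i,M}\cdots O_{i,1}z_{i,0}\|\le\|B_iz_i\|.\tag{4.3}$$
For $v\in\mathbb R^p$, the vector $\kappa_i(v)=(O_{i,j}\cdots O_{i,1}v/\omega_j)_{j=0}^M$ lies in $\ker B_i$. Its first entry is $v$, and its norm is at most $\sqrt3\|v\|$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Let $\sigma(z)=z/\sqrt{1+\|z\|^2}$. Define the gates
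$$E_1=z_{1,0}-v_{1,0},\qquad E_i=\chi\big(\|z_{i-1,M}-v_{i-1,M}\|^2\big)\,\sigma(z_{i,0}-v_{i,0})\quad(i\ge2),$$
and the mapping $\Phi$ with components
$$\Phi_{z_i}=B_i^T\lambda_i+(E_i,0,\dots,0),\qquad\Phi_{\lambda_i}=-B_iz_i.$$

Let $\xi^*$ be the point with $z_i=\kappa_i(v_{i,0})$ and $\lambda_i=0$ for all $i$. Then $\Phi(\xi^*)=0$, $\|\xi^*\|^2\le3K$, and
$$\langle\Phi(\xi),\xi-\xi^*\rangle=\sum_i\langle E_i,z_{i,0}-v_{i,0}\rangle\ge0.$$
Different gates involve disjoint sets of variables. Their first and second derivatives are bounded by an absolute constant $C_0\ge1$. Thus $\Phi$ is $3C_0M$-Lipschitz and $\Phi'$ is $C_0$-Lipschitz. For $K=1$, the mapping $\Phi$ is affine.

**A small residual determines the end of the chain.** Suppose $\|\Phi(\xi)\|\le1/20$. Since $\langle E_i,v\rangle=\langle\Phi_{z_i},\kappa_i(v)\rangle$ for all $v$, we have $\|E_i\|\le\sqrt3/20$.

If $i=1$, or if the factor $\chi$ in $E_i$ equals $1$, this gives $\|z_{i,0}-v_{i,0}\|\le1/10$. Then (4.3) gives $\|z_{i,M}-v_{i,M}\|\le1/4$, so the factor $\chi$ in the next gate equals $1$. By induction,
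$$\|\Phi(\xi)\|\le1/20\quad\Longrightarrow\quad\|z_{K,M}-v_{K,M}\|\le1/4.\tag{4.4}$$

**The first $KM$ queries miss the end of the chain.** Consider a modified run in which, for each $i<K$, the term $E_{i+1}$ is deleted from the answers to queries $1,\dots,iM$.

Fix $i\le K$ and $t\le iM$. Query $t$ is computed from at most $iM-1$ answers. Each answer requires at most one product with each $O_{i,j}$ and one with its transpose. Apart from these products, the only data of block $i$ that these answers use is $v_{i,0}$, and it is not used in the first $(i-1)M$ answers. The data of the other blocks are independent of block $i$. Hence Lemma 4.1 applies with $t_0=(i-1)M$.

If $\|z-v_{i,M}\|<1/2$, then $\langle z/\|z\|,v_{i,M}\rangle^2>3/4$. By Markov's inequality and a union bound, for $p$ large enough in terms of $K$ and $M$, the following event has probability at least $1/2$:
$$\|z_{i,M}-v_{i,M}\|\ge1/2\ \text{ at query }t,\qquad\text{for all }i\le K\text{ and }t\le iM.$$
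On this event, the deleted terms and their derivatives vanish at the corresponding queries. So the modified run agrees with the true run through query $KM$. By (4.4), all these queries have $\|\Phi\|>1/20$. By averaging, some fixed choice of the data gives this conclusion with probability at least $1/2$ over the randomness of the algorithm.

**Scaling.** Let $A=60C_0$, assume $\varepsilon\le LD/(2A)$, and put
$$h=\min\Big\{\frac D2,\ A\max\Big\{\sqrt{\varepsilon/H},\ \varepsilon/L\Big\}\Big\},\qquad K=\Big\lfloor\frac{D^2}{4h^2}\Big\rfloor,\qquad M=\Big\lfloor\frac{Lh}{A\varepsilon}\Big\rfloor.$$
Then $K,M\ge1$. Take $F(x)=20\varepsilon\,\Phi(x/h)$ and $x^*=h\xi^*$.

We have $\|x^*\|\le D$, and the Lipschitz constant of $F$ is at most $A\varepsilon M/h\le L$. If $h=D/2$, then $K=1$ and $F$ is affine. Otherwise, the Lipschitz constant of $F'$ is at most $20C_0\varepsilon/h^2\le H$. Finally, $h\le A\rho$ gives
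$$KM\ge\frac{LD^2}{16A\varepsilon h}\ge\frac{\mathcal N}{16A^2}.$$
The theorem follows with $c=1/(16A^2)$. ∎

Together, Theorems 3.6 and 4.2 show that the dimension-free complexity of the star-monotone class satisfying (2.1) is $\Theta(\mathcal N)$ for $\varepsilon\le cLD$.

### Example 2: derivatives of every order

The last two examples use the standard resisting oracle (see [7]). Let $U$ be a $2N\times N$ matrix with orthonormal columns.

**Lemma 4.3.** Consider an oracle depending on $U$. Suppose that, for each $t\le N$, whenever $U^Tx$ is supported on its first $t-1$ coordinates, the answer at $x$ is determined by $x$ and the first $t$ columns of $U$. Then for every deterministic algorithm there is a $U$ such that its first $N$ queries satisfy $(U^Tx)_N=0$.

*Proof.* After query $t$, choose column $t$ orthogonal to the first $t$ queries and to the earlier columns. This is possible because $2t-1<2N$. Query $t$ is then orthogonal to columns $t,\dots,N$, so its answer does not depend on the later choices. ∎

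**Theorem 4.4.** There are absolute constants $c,C_1,C_2,\dots>0$ with the following property. For $0<\varepsilon\le1/320$, there is a dimension $n$ such that, for every deterministic algorithm making fewer than $c\varepsilon^{-3/2}$ evaluations, some $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^n$ satisfies:

(i) $\sup_x\|F^{(j)}(x)\|\le C_j$ for all $j\ge1$;

(ii) $F$ is star-monotone at a zero $x^*$ with $\|x^*\|\le1$;

(iii) the output $y$ has $\|F(y)\|>\varepsilon$.

*Proof.* Put $M=\lfloor(320\varepsilon)^{-1/2}\rfloor$, $K=M^2$ and $h=1/(2M)$. Use (4.2) with $p=1$ and all $O_{i,j}=1$. Add a scalar variable $w_i$ to each block. With $\tau_1=1$ and $\tau_i=z_{i-1,M}$ for $i\ge2$, define the quadratic mapping
$$\Phi_{w_i}=-\tau_i(z_{i,0}-1),\qquad\Phi_{z_i}=B_i^T\lambda_i+(\tau_iw_i,0,\dots,0),\qquad\Phi_{\lambda_i}=-B_iz_i.$$
Let $\xi^*$ have $z_i=\kappa_i(1)$, $\lambda_i=0$ and $w_i=0$. Then $\Phi(\xi^*)=0$, $h\|\xi^*\|\le1$, and $\langle\Phi(\xi),\xi-\xi^*\rangle=0$ for all $\xi$.

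Suppose $\|\Phi(\xi)\|\le1/10$. If $|\tau_i-1|\le1/4$, then $|z_{i,0}-1|\le2/15$, and (4.3) gives $|z_{i,M}-1|\le1/4$. By induction, $z_{K,M}\ne0$.

Order the $N=K(2M+2)$ coordinates block by block, with block $i$ in the order
$$w_i,\ z_{i,0},\ \lambda_{i,1},\ z_{i,1},\ \dots,\ \lambda_{i,M},\ z_{i,M}.$$
If $\xi$ is supported on the first $t-1$ coordinates, then $\Phi(\xi)$ is supported on the first $t$.

Let $Q(x)=h^2U\Phi(U^Tx/h)$ and $x^*=hU\xi^*$. The constant, linear and quadratic parts of $Q$ have norms bounded by absolute constants, because $h\|B_i\|\le1$ and different gates use disjoint variables. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$. Put
$$F(x)=\theta(\|x\|^2)\,Q(x)+\big(1-\theta(\|x\|^2)\big)x.$$
Then (i) holds and $F(x^*)=0$. Writing $\theta$ for $\theta(\|x\|^2)$, we have
$$\langle F(x),x-x^*\rangle=(1-\theta)\langle x,x-x^*\rangle\ge\tfrac12(1-\theta)\|x\|^2,$$
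since $\theta<1$ forces $\|x\|\ge2\|x^*\|$. This proves (ii).

The same inequality gives $(1-\theta)\|x\|\le3\|F(x)\|$, and hence $\theta\|Q(x)\|\le4\|F(x)\|$. Considering $\theta\ge1/2$ and $\theta<1/2$ separately, we obtain
$$\|F(x)\|\ge\min\{\|Q(x)\|/8,\ 1/3\}.$$
If $(U^Tx)_N=0$, then $\|Q(x)\|>h^2/10$, so $\|F(x)\|>1/(320M^2)\ge\varepsilon$. Lemma 4.3 now gives (iii), because $N\ge2M^3\ge c\varepsilon^{-3/2}$. ∎

### Example 3: the Minty condition on $\Omega$ alone

The points $y^\pm$ in Step 3 may lie outside $\Omega$, so Theorem 3.6 makes an assumption on the whole space. The last example shows that this assumption cannot be replaced by (1.2).

**Theorem 4.5.** Let $0<\varepsilon\le1/2$ and $N=\lfloor1/(4\varepsilon^2)\rfloor$. Consider a deterministic algorithm on $\mathbb R^{2N}$ that accesses the problem only through fewer than $N$ calls $x\mapsto(F(x),P_\Omega[x])$. Then there are a polyhedron $\Omega\ni0$, an affine $3$-Lipschitz mapping $F$, and a solution $x^*$ satisfying (1.2) and $\|x^*\|\le1$, such that the output $y$ has $\|e(y,1)\|>\varepsilon$.

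*Proof.* Put $h=2\varepsilon$, write $\xi=U^Tx$, and set $\xi_0=h$. Define
$$\Omega=\{x:\xi\in[0,h]^N\},\qquad F(x)=U(\xi_j-2\xi_{j-1})_{j=1}^N,\qquad x^*=hU(1,\dots,1)^T.$$
Then $\|x^*\|\le1$ and $F(x^*)=-x^*$, so $x^*$ solves (1.1).

For $x\in\Omega$, put $\delta_j=h-\xi_j\in[0,h]$, so that $\delta_0=0$. Then
$$\langle F(x),x-x^*\rangle=\sum_{j=1}^N\delta_j(h+\delta_j-2\delta_{j-1})\ge2\sum_{j=1}^N(\delta_j^2-\delta_j\delta_{j-1})\ge0.$$
This proves (1.2).

Let $\pi$ denote coordinatewise projection onto $[0,h]$. Then $P_\Omega[x]=x+U(\pi(\xi)-\xi)$, so the oracle satisfies the hypothesis of Lemma 4.3. The coordinates of $U^Te(x,1)$ are $\xi_j-\pi(2\xi_{j-1})$. If $\|e(x,1)\|\le h/2$, then $\xi_{j-1}\ge h/2$ implies $\xi_j\ge h/2$. By induction $\xi_N\ge h/2$, and Lemma 4.3 completes the proof. ∎
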